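# Fixed-Residual Speculative Decoding Is Neither Per-Token Nor Path

Claude

*Autonomous unpublished manuscript*

## Abstract

Dai [2026] proved that producing $T$ exact tokens from length-$L$ drafts takes $\Theta(T/(\sigma_L+1))$ verification rounds, where $\sigma_L$ is the per-token rate. That theorem assumes admissible clipped-ratio verification, a positive rate floor, bounded rate heterogeneity, exact proposal optimization, and $T\ge L$. We keep its model, with one draft per round and the standard LKM residual, and additionally allow every trajectory-exact round. The optimal expected accepted length is then an explicit rate $\lambda_L$, attained by a verifier that tracks the peak ratio $R=\max_y p(y)/q(y)$. For arbitrary proposal families, the round complexity is $\Theta(T/(\lambda_L+1))$, assuming only bounded heterogeneity of this rate and $T\ge L$. For families closed under conditioning, we drop these two assumptions as well and determine the complexity exactly. For i.i.d. target and drafter with total variation $\delta$ and squared Hellinger distance $h$, and $T\ge L$, it is $\Theta(T/L+T\min\{\delta,R(h+1/L)\})$, even if only the final output must be exact. Finally, a ternary example shows that $\sigma_L$ can underestimate the optimal rate, and the path overlap $\Omega_L$ can overestimate it, each by a factor $\Theta(L)$.

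## 1 Introduction

What does exact speculative decoding cost when the verifier may read the whole draft but must keep the standard correction step? The usual algorithm, TokenVerify, tests draft tokens one at a time. It replaces the first rejected token by a sample from the LKM residual, which is proportional to $(p-q)_+$ [Leviathan et al., 2023, Chen et al., 2023]. Dai [2026, Thm. 3] characterizes the speculative decoding complexity (SDC), the least expected number of rounds, for *admissible* verifiers. By definition, these never keep a draft prefix more often than TokenVerify does. The same paper shows that an exact verifier with this residual can do better, bounds such verifiers by the path overlap $\Omega_L$, and asks whether that bound is tight. We extend the characterization to this larger class.

**A third rate.** At a draft prefix $z$, let $\rho_z(y)=p_z(y)/q_z(y)$ and $R_z=\max_y\rho_z(y)$. Starting from $w(\varnothing)=1$, define

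$$
w(zy)=\min\Big\{w(z)\rho_z(y),\ w(z)+(1-w(z))\frac{(\rho_z(y)-1)_+}{R_z-1}\Big\},\qquad
\lambda_L=\sum_{1\le|z|\le L}Q(z)w(z). \tag{1}
$$

The fraction is read as zero when $R_z\in\{1,\infty\}$. No trajectory-exact round with the LKM residual keeps a drafted prefix $z$ with probability above $w(z)$. One verifier, PeakVerify, attains all these bounds simultaneously (Theorem 1).

**SDC without admissibility.** Call a decoder *regular* if each of its rounds is trajectory-exact or admissible. For every proposal family, regular decoders have complexity $\Theta(T/(\lambda_L+1))$ when $T\ge L$ and $\lambda_L+1$ varies by a bounded factor over reachable states (Theorem 2). No rate floor or exact optimization is needed. When all states have the same local problem, our bounds agree within a factor $1+L/T$.

**SDC without bounded heterogeneity.** For proposal families closed under conditioning, we give an exact formula for every target and every $L,T$ (Theorem 3). These families include all $B$-branch mixtures of autoregressive drafters. The theorem also gives the exact value of Dai's admissible SDC for them.

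**Peak-ratio phase transition.** For a single autoregressive drafter, we prove a lower bound against all LKM decoders with exact output, including those that carry bias between rounds (Theorem 4). It is tight up to universal constants for i.i.d. pairs with $T\ge L$. Without any independence assumption, it shows that TokenVerify is within a factor 28 of optimal if $R\ge\sqrt L/2$ wherever the models differ. The order of this threshold is sharp.

**A $\Theta(L)$ separation.** One position-dependent proposal and two arbitrarily close targets have $\sigma_L\le6$ and $\Omega_L\ge L/80$ in both cases. For $T\ge L$, their regular complexities are $\Theta(T/L)$ and $\Theta(T)$ (Theorem 5). Thus $\Omega_L$ can fail to be tight by the largest possible order.

**Comparison with block verification.** If the residual may be redesigned, block verification is optimal in one round [Sun et al., 2025, Thomas et al., 2026]. PeakVerify does not accept more than it does. Our results determine how much of that gain survives when the residual is fixed.

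**Outline.** Section 2 sets up the model. Sections 3 and 4 treat one round and many rounds. Sections 5 and 6 give the phase transition and the separation. Section 7 discusses earlier work, and Appendices A–D contain the full proofs.

## 2 Preliminaries

**Targets and proposals.** Fix a finite alphabet $\Sigma$ and suppress the prompt. A target gives a next-token law $p_v$ at every $v\in\Sigma^*$. Write $P(v)$ for prefix probabilities and $P^v$ for the law of the next $L$ tokens. A prefix is *reachable* if $P(v)>0$ and $|v|<T$.

A proposal family gives a nonempty set $\mathcal Q(v)$ of laws on $\Sigma^L$ at every $v$. Dai's setting is $\mathcal Q(v)=\mathcal Q_B$, the $B$-branch mixtures of a fixed finite set. An *autoregressive drafter* is a collection of next-token laws $(q_v)$. Its proposal at $v$ is $Q^v(z)=\prod_s q_{vz_{<s}}(z_s)$.

Within a round, $Q(z)$ denotes a draft prefix probability, and $p_z,q_z$ denote the local conditionals. Sums over draft prefixes omit those with $Q(z)=0$.

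**Local discrepancies.** For two next-token laws, put

$$
\delta=\sum_y(p(y)-q(y))_+,\qquad
h=\sum_y\big(\sqrt{p(y)}-\sqrt{q(y)}\big)^2,\qquad
R=\max_{y:\,p(y)>0}\frac{p(y)}{q(y)}\in[1,\infty].
$$

Cauchy–Schwarz gives $\delta^2\le h$. When $\delta>0$, the LKM residual is $r=(p-q)_+/\delta$.

**Rounds.** A round selects a proposal $Q$, draws a fresh draft $\tilde y\sim Q$, and keeps its first $\tau\in\{0,\dots,L\}$ tokens. The randomized choice of $\tau$ may use the past, the whole draft, and the entire target law. If $\tau<L$, the round appends a fresh sample from $r_{\tilde y_{1:\tau}}$. Rejection is unavailable where this residual is undefined. As in Dai [2026], there is no bonus token. Define

$$
m(z)=\Pr(\tau\ge|z|,\ \tilde y_{1:|z|}=z),\qquad
j(z)=\Pr(\tau=|z|,\ \tilde y_{1:|z|}=z).
$$

A round is *trajectory-exact* if its emitted string is distributed as a target sample cut at a randomized stopping time. For $|z|<L$, the emitted string properly extends $z$ with probability $m(z)$, and its next token must then have law $p_z$. Hence

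$$
m(zy)+j(z)r_z(y)=m(z)p_z(y). \tag{2}
$$

A round is *admissible* if $m(z)\le Q(z)w^\circ(z)$ for all $z$, where $w^\circ(z)=\prod_s\min\{1,\rho_{z_{<s}}(z_s)\}$.

**Earlier rates.** The block weights of Sun et al. [2025] are $w^{\rm b}(\varnothing)=1$ and $w^{\rm b}(zy)=\min\{1,w^{\rm b}(z)\rho_z(y)\}$. With sums over $1\le|z|\le L$,

$$
\sigma_L=\sum_zQ(z)w^\circ(z),\qquad
\beta_L=\sum_zQ(z)w^{\rm b}(z),\qquad
\Omega_L=\sum_z\min\{P^v(z),Q(z)\}.
$$

**Definition 1 (Three complexities).** A decoder runs rounds until at least $T$ tokens have been emitted. Its first $T$ tokens $Y_{1:T}$ must have the target law. Let $N$ be its number of rounds. We take the infimum of $\mathbb E N$ over three classes:

- $\mathrm{SDC}^{\rm adm}$: each round is admissible, conditionally on the past and the selected proposal.
- $\mathrm{SDC}^{\rm reg}$: each round is conditionally admissible or trajectory-exact.
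- $\mathrm{SDC}^{\rm all}$: there is no further condition on the rounds.

Thus $\mathrm{SDC}^{\rm all}\le\mathrm{SDC}^{\rm reg}\le\mathrm{SDC}^{\rm adm}$, and the last is Dai's quantity.

## 3 The Residual Sets the Rate: $\sigma_L\le\lambda_L\le\beta_L$

The residual ties together all tokens with $p>q$: it cannot supply one without supplying the others. The token of largest ratio therefore dictates how much rejection is necessary. For $w(z)>0$, define the rejection intensity

$$
\theta_z=\frac{(R_z-1/w(z))_+}{R_z-1}\in[0,1],
$$

with $\theta_z=0$ if $R_z=1$ and $\theta_z=1$ if $R_z=\infty$. Set $\theta_z=0$ when $w(z)=0$.

**Definition 2 (PeakVerify).** For each draft prefix $z=\tilde y_{1:t}$ with $0\le t<L$, put

$$
g(z)=w(z)\theta_z\delta_z,\qquad \pi_t=\frac{g(z)}{1-w(z)+g(z)},
$$

where $0/0=0$. Put $\pi_L=w(\tilde y)$. Toss independent coins with success probabilities $\pi_0,\dots,\pi_L$, and let $\tau$ be the last successful index. If $\tau<L$, append an LKM residual token.

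The last-success device is taken from block verification; the weights and the residual differ. PeakVerify uses only conditionals along the draft and $O(L|\Sigma|)$ arithmetic operations.

**Theorem 1 (Optimal round).** *For every target and proposal, every trajectory-exact or admissible round satisfies $m(z)\le Q(z)w(z)$ for all $z$. PeakVerify is well defined and trajectory-exact, and it has equality for all $z$. In particular, the maximum of $\mathbb E\tau$ over these rounds is $\lambda_L$.*

*Proof sketch.* At a token of peak ratio, (2) and $m(zy)\le Q(zy)$ force a minimum value of $j(z)$. Substituting it at the other tokens gives (1). This update is monotone in $w(z)$, so extra rejection cannot raise later survival. See Appendix A. □

**Proposition 1 (Position of the new rate).** *Always $\sigma_L\le\lambda_L\le\beta_L\le\Omega_L$. On a binary alphabet, $\lambda_L=\beta_L$. If $R_z\ge K>1$ at every draft prefix with $p_z\ne q_z$, then*

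$$
\lambda_L\le\sigma_L+L\,\frac{\ln K}{K-1},
$$

*where the last term is zero for $K=\infty$.*

On the instance of Dai [2026, Prop. 3], formula (1) gives $\lambda_2=19/16$, the value attained there by a protocol built for that instance.

## 4 The New Rate Is Tight: From $\Theta(T/(\lambda_L+1))$ to an Exact Formula

Write $w_{v,Q}$ for the weights (1) of the pair $(P^v,Q)$. The best expected accepted and emitted lengths at $v$ are

$$
\lambda(v)=\sup_{Q\in\mathcal Q(v)}\lambda_L(P^v,Q),\qquad
\mu(v)=\sup_{Q\in\mathcal Q(v)}\sum_{0\le|z|<L}Q(z)w_{v,Q}(z).
$$

Let $\mu_*$ and $\mu^*$ be the minimum and maximum of $\mu$ over reachable prefixes. The empty string contributes 1, so $\mu_*\ge1$.

**Theorem 2 (SDC without admissibility).** *For every target, every proposal family, and all $L,T\ge1$,*

$$
\frac{T}{\mu^*}\le\mathrm{SDC}^{\rm reg}\le\frac{T+L-1}{\mu_*},
\qquad
\frac{L}{L+1}\big(\lambda(v)+1\big)\le\mu(v)\le\lambda(v)+1.
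$$

*Hence, if $T\ge L$ and $\lambda(v)+1$ varies by a bounded factor over reachable prefixes,*

$$
\mathrm{SDC}^{\rm reg}=\Theta\big(T/(\lambda(\varnothing)+1)\big).
$$

For large peak ratios, Dai's original formula carries over to the larger class.

**Corollary 1 (When admissibility is redundant).** *Let $T\ge L\ge3$, and suppose $\sigma(v)+1$ varies by a bounded factor over reachable prefixes, where $\sigma(v)=\sup_{Q\in\mathcal Q(v)}\sigma_L(P^v,Q)$. If all these local pairs have $R_z\ge L\ln L$ wherever $p_z\ne q_z$, then $\mathrm{SDC}^{\rm reg}=\Theta(T/(\sigma(\varnothing)+1))$.*

To remove the heterogeneity assumption, we replace the uniform cost $1/\mu$ of a token by a price that depends on its prefix.

**Definition 3 (Token prices).** Set $\Delta(v)=0$ for $|v|\ge T$. For $|v|<T$, define backwards

$$
\Delta(v)=1-\sup_{Q\in\mathcal Q(v)}\sum_{1\le|z|<L}Q(z)w_{v,Q}(z)\Delta(vz). \tag{3}
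$$

Define $\Delta^\circ$ by the same recursion with $w^\circ$ in place of $w$.

**Definition 4 (Closure under conditioning).** A family is *closed* if, whenever $Q\in\mathcal Q(v)$ and $y\in\Sigma$ has $Q(y)>0$, some $Q'\in\mathcal Q(vy)$ has $Q(\cdot\mid y)$ as the law of its first $L-1$ tokens.

The $B$-branch mixtures of any set of autoregressive drafters are closed, because conditioning changes only the mixture weights. This covers the three-proposal family of Dai [2026, Def. 5] for every $B$.

**Theorem 3 (Exact SDC).** *For every target, every closed proposal family, and all $L,T\ge1$, both sets of prices lie in $[0,1]$, and*

$$
\mathrm{SDC}^{\rm reg}=\sum_{t=0}^{T-1}\mathbb E\,\Delta(Y_{1:t}),\qquad
\mathrm{SDC}^{\rm adm}=\sum_{t=0}^{T-1}\mathbb E\,\Delta^\circ(Y_{1:t}).
$$

*When the suprema are attained, iterated PeakVerify and iterated TokenVerify, respectively, achieve these values with maximizing proposals. In particular, for a single autoregressive drafter, iterated PeakVerify is exactly optimal among regular decoders.*

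*Proof sketch.* Every decoder collects the same expected total price, because its output has the target law. Closure makes the prices nonnegative. Theorem 1 then limits each regular round to expected price 1, and PeakVerify reaches this limit. See Appendix B. □

## 5 When Looking Ahead Helps: A Peak-Ratio Phase Transition

In this section the family consists of one autoregressive drafter. Let $\delta_t,h_t,R_t$ be the discrepancies of $(p_v,q_v)$ at the random target prefix $v=Y_{1:t}$. Sums run over $0\le t<T$.

**Theorem 4 (Peak-ratio bounds).** *For every target, every autoregressive drafter, and every finite $K\ge1$,*

$$
\mathrm{SDC}^{\rm all}\ge\max\Big\{\lceil T/L\rceil,\ \frac1{27}\sum_t\mathbb E\Big[\mathbf 1\{R_t\ge K\}\min\{\delta_t,K(h_t+1/L)\}\Big]\Big\}. \tag{4}
$$

*If $R_t\le K$ almost surely for all $t<T$, iterated PeakVerify satisfies*

$$
\mathbb EN\le2K\lceil T/L\rceil+4K\sum_t\mathbb Eh_t. \tag{5}
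$$

*Proof sketch.* To avoid rejecting at rate about $\delta$, a decoder must draft a prefix about $K$ times as often as it outputs it. Each new round adds one unit to this supply. A round lasts at most $L$ tokens, and likelihood fluctuations waste the supply at rate $h$. Appendix C proves both directions with potential functions. □

For comparison, the rejection count of Yin et al. [2024, Thm. 1] gives, for TokenVerify,

$$
\mathbb EN_{\rm tok}\le\lceil T/L\rceil+\sum_t\mathbb E\delta_t. \tag{6}
$$

**Corollary 2 (Closed form and threshold).** *Let $T\ge L$.*

*(i) For an i.i.d. target and an i.i.d. drafter, both $\mathrm{SDC}^{\rm all}$ and $\mathrm{SDC}^{\rm reg}$ are, with universal constants,*

$$
\Theta\Big(\frac TL+T\min\Big\{\delta,\ R\Big(h+\frac1L\Big)\Big\}\Big).
$$

*(ii) For any target and autoregressive drafter with $R_t\ge K$ whenever $\delta_t>0$,*

$$
\mathbb EN_{\rm tok}\le\Big(1+27\max\Big\{1,\frac{\sqrt L}{2K}\Big\}\Big)\mathrm{SDC}^{\rm all}.
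$$

*(iii) For every $L$ and finite $K\ge2$, some ternary i.i.d. pair has $R=K$ and $\mathrm{SDC}^{\rm adm}/\mathrm{SDC}^{\rm reg}\ge\sqrt L/(32K)$.*

## 6 Same Proposal, Two Nearby Targets, $\Theta(L)$ Gap

Larger gaps occur when the proposal depends on the position within the round, as Dai's model permits. On $\Sigma=\{0,1,2\}$, let $\mathcal Q(v)=\{Q\}$, where

$$
Q=\bigotimes_{t=1}^L\Big(\tfrac12+\varepsilon_t,\ \tfrac12-\varepsilon_t,\ 0\Big),\qquad \varepsilon_t=\frac2{t+7}.
$$

For $0\le\eta\le1/(2L)$, let $P_\eta$ be i.i.d. with token law $\big(\frac{1-\eta}2,\frac{1-\eta}2,\eta\big)$. Every round faces the same local problem, so there is no heterogeneity.

**Theorem 5 (Linear separation).** *Every pair $(P_\eta,Q)$ has $\sigma_L\le6$ and $\Omega_L\ge\beta_L\ge L/80$.*

*(i) If $\eta=0$, then $\lambda_L\ge L/40$ and $\mathrm{SDC}^{\rm reg}\le40(T+L-1)/L$, whereas $\mathrm{SDC}^{\rm adm}\ge T/7$.*

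*(ii) If $\eta>0$, then $\lambda_L=\sigma_L\le6$ and $\mathrm{SDC}^{\rm reg}\ge T/7$.*

*Proof sketch.* TokenVerify's survival probability decays as $t^{-2}$. Since $\sum_t\varepsilon_t^2<\infty$, the path likelihood ratio stays bounded with constant probability. For $\eta>0$, the undrafted token makes every peak ratio infinite. See Appendix D. □

Every decoder uses between $T/L$ and $T$ rounds, so for $T\ge L$ these gaps have the largest possible order. The example also strengthens Dai [2026, Prop. 4], whose lower bound on $\Omega_L/\sigma_L$ has order $L^{\log_2(3/2)}/\sqrt{\log L}$.

## 7 Discussion

**Relation to optimal verification.** Sun et al. [2025] introduced block verification, whose residual is proportional to $(w^{\rm b}p-q)_+$. They proved it optimal among valid verifiers that read only on-path probabilities. Thomas et al. [2026] extended one-round optimality to fully informed verifiers through a linear program on survival masses. Theorem 1 follows their strategy of bounding the mass of each prefix.

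Those results already imply that $\Omega_L$ is not always attained: a binary example of Sun et al. has $\beta_2=11/9<12/9=\Omega_2$. Our answer to Dai's question adds the exact optimum under the fixed residual and its linear separation from both $\beta_L$ and $\Omega_L$. For diffusion models, Soen et al. [2026] study a different restriction and rule out certain deterministic corrections for block verification.

**Relation to exact round counts.** Yin et al. [2024] prove TokenVerify optimal among sequential tests. Corollary 2 gives a sharp-order condition under which it remains nearly optimal against look-ahead and memory, with the residual fixed. Zhao and Cai [2026] compute TokenVerify's expected round count for a given drafter by a Markov reward process along the target sample. We use the same target-side viewpoint. The prices in (3) are a standard dynamic-programming certificate. Their nonnegativity is what lets Theorem 3 optimize over verifiers as well as proposals.

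**Limitations.** All results concern one draft trajectory per round and the LKM residual. We read Dai's stopping rule as a randomized stopping time, as in the example given there. Theorem 3 requires closure, and evaluating its recursion may take exponential time, although the optimal decoder for a single drafter needs no prices. For other families, the $\Theta$ statement still assumes bounded heterogeneity. We determine $\mathrm{SDC}^{\rm all}$ only up to constants, in the regimes where (4)–(6) match. We do not construct Transformer realizations or measure wall-clock time.

## A Proofs for Section 3: the optimal round

Fix a prefix $z$ and suppress its subscripts. For $q(y)>0$, let $\kappa(y)\in[0,1]$ be the fraction in (1). Then $w(zy)=U_y(w(z))$, where

$$
U_y(x)=\min\{x\rho(y),\ \kappa(y)+(1-\kappa(y))x\}.
$$

This map is nondecreasing on $[0,1]$ and satisfies

$$
x\min\{1,\rho(y)\}\le U_y(x)\le\min\{1,x\rho(y)\}. \tag{7}
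$$

We also have

$$
q(y)w(zy)=w(z)\big[p(y)-\theta\,(p(y)-q(y))_+\big], \tag{8}
$$

with the left side read as zero if $q(y)=0$. This is immediate if $w(z)=0$, $p(y)\le q(y)$, or $R=\infty$. Otherwise, substitute

$$
1-\theta=\min\Big\{1,\frac{1/w(z)-1}{R-1}\Big\} \tag{9}
$$

into the right side, which equals $q(y)w(z)[1+(1-\theta)(\rho(y)-1)]$.

**Proof of Theorem 1.** *Upper bound.* For admissible rounds, (7) and monotonicity give $w^\circ\le w$, which suffices. For trajectory-exact rounds, we prove

$$
m(zy)\le Q(zy)\,U_y\big(m(z)/Q(z)\big). \tag{10}
$$

Induction from $m(\varnothing)=1$ and monotonicity then give the claim.

Equation (2) yields $m(zy)\le m(z)p(y)$. This is the first branch of (10), and it proves (10) when $\rho(y)\le1$. Suppose $\rho(y)>1$. Put $\alpha=j(z)/\delta$, so that

$$
m(zy)=m(z)p(y)-\alpha\,(p(y)-q(y)).
$$

Let $y^*$ attain $R$. If $R=\infty$, then $m(zy^*)=0$, and (2) gives $\alpha=m(z)$. If $R<\infty$, then (2) and $m(zy^*)\le Q(z)q(y^*)$ give

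$$
\alpha\ge\frac{R\,m(z)-Q(z)}{R-1}.
$$

In both cases, substitution yields $m(zy)\le q(y)[m(z)+\kappa(y)(Q(z)-m(z))]$. This is the second branch of (10).

*Attainment.* Given that the draft begins with $z$, we claim that some coin of index at least $|z|$ succeeds with probability $w(z)$. This holds at $|z|=L$. If it holds one level below $z$, then summing (8) over $y$ shows that a later coin succeeds with probability $w(z)-g(z)$. The coin of index $|z|$ is therefore the last success with probability

$$
(1-w(z)+g(z))\,\pi_{|z|}=g(z).
$$

Adding the two probabilities proves the claim. At the root, it shows that $\tau$ is defined almost surely. It also gives $m=Qw$ and $j=Qg$.

*Exactness.* Read a target sample token by token. On reading $y$ after $z$, toss a cutting coin that fires with probability

$$
s_z(y)=\theta_z\big(1-q_z(y)/p_z(y)\big)_+. \tag{11}
$$

Stop when a coin fires or after $L$ tokens. This is a randomized stopping time. By (8) and induction, the probability of reading $z$ with no coin firing is $Q(z)w(z)$. The probability that the first firing occurs at $zy$ is

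$$
Q(z)w(z)\theta_z(p_z(y)-q_z(y))_+=j(z)r_z(y).
$$

These are PeakVerify's probabilities of full acceptance, for $|z|=L$, and of correction. □

We call this the *target-side description*. Iterating it cuts one target sample into rounds, for any proposals selected from the past. Iterated PeakVerify therefore has exact output. TokenVerify has the same description with $\theta=1$ and weights $w^\circ$.

**Proof of Proposition 1.** Induction with (7) gives

$$
w^\circ(z)\le w(z)\le w^{\rm b}(z)\le\min\{1,P^v(z)/Q(z)\},
$$

which proves the chain of inequalities. On a binary alphabet, a draftable token with $\rho>1$ has $\kappa=1$, so $w=w^{\rm b}$. If $K=\infty$, every $\kappa$ vanishes, so $w=w^\circ$.

For finite $K$, couple the two target-side descriptions using the same sample and the same uniform variables for the coins. Since $\theta\le1$, the accepted lengths differ only if PeakVerify's coin does not fire at TokenVerify's first firing. This has probability

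$$
\sum_{|z|<L}Q(z)w^\circ(z)(1-\theta_z)\delta_z. \tag{12}
$$

Let $\gamma(x)=\min\{1,(1/x-1)/(K-1)\}$, a nonincreasing function on $(0,1]$. By (9), every nonzero term of (12) has $1-\theta_z\le\gamma(w(z))\le\gamma(w^\circ(z))$.

The function $F(x)=\int_0^x\gamma$ is concave, and $\sum_yq_z(y)w^\circ(zy)=w^\circ(z)(1-\delta_z)$. Hence

$$
w^\circ(z)\gamma(w^\circ(z))\delta_z\le F(w^\circ(z))-\sum_yq_z(y)F(w^\circ(zy)).
$$

Multiply by $Q(z)$ and sum. The right side telescopes, so (12) is at most $F(1)=\ln K/(K-1)$. The accepted lengths differ by at most $L$, which proves the bound. □

## B Proofs for Section 4: SDC characterization

**Lemma 1 (Accounting).** *Let $f:\Sigma^*\to\mathbb R$ vanish on strings of length at least $T$. For any decoder, let $v_n$ be the prefix at the start of round $n$, and let $m_n$ be its survival masses given the past and its proposal. Then*

$$
\sum_{|v|<T}P(v)f(v)=\mathbb E\sum_{n=1}^N\sum_{|z|<L}m_n(z)f(v_nz).
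$$

*Proof.* Charge each emitted token the value of $f$ at the prefix preceding it. Since the output is exact, the expected total is the left side. Round $n$ emits a token after $v_nz$, for $|z|<L$, exactly when it drafts and keeps $z$. Its conditional expected charge is therefore the inner sum. Finally, $N\le T$, and $\{N\ge n\}$ is determined before round $n$. □

**Proof of Theorem 2.** Every $v_n$ with $n\le N$ is a prefix of the output and so is almost surely reachable. Lemma 1 with $f(v)=\mathbf 1\{|v|<T\}$, together with Theorem 1, gives $T\le\mu^*\mathbb EN$ for regular decoders.

For the upper bound, fix $0<\epsilon<1$. Run PeakVerify with proposals whose expected emitted length is at least $\mu_*-\epsilon$. The total emitted length is at most $T+L-1$. Summing conditional expectations gives $(\mu_*-\epsilon)\mathbb EN\le T+L-1$. Let $\epsilon\to0$.

For a fixed proposal, PeakVerify's probabilities $a_t=\Pr(\tau\ge t)$ are nonincreasing, with $a_0=1$. Thus

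$$
\sum_{t<L}a_t\le1+\lambda_L=\sum_{t\le L}a_t\le\Big(1+\frac1L\Big)\sum_{t<L}a_t.
$$

Taking suprema compares $\mu$ with $\lambda+1$, and the $\Theta$ statement follows. □

With $w^\circ$ in place of $w$, the first paragraph recovers Dai's bound $\mathrm{SDC}^{\rm adm}\ge T/(1+\max_v\sigma(v))$. We use it below.

**Proof of Corollary 1.** For $K=L\ln L$ and $L\ge3$, we have $K\ge3$ and $\ln K\le2\ln L$. Hence $L\ln K/(K-1)\le2K/(K-1)\le3$. Proposition 1 gives $\sigma(v)\le\lambda(v)\le\sigma(v)+3$, and Theorem 2 applies. □

**Proof of Theorem 3.** Define

$$
D(v,Q)=\sum_{0\le|z|<L}Q(z)w_{v,Q}(z)\Delta(vz).
$$

By (3), $\sup_{Q\in\mathcal Q(v)}D(v,Q)=1$ for $|v|<T$. For $|v|\ge T$, $D(v,Q)=0$.

*Nonnegativity.* Let $|v|<T$ and assume $\Delta\ge0$ on all longer strings. Fix $Q\in\mathcal Q(v)$. For each $y$ with $Q(y)>0$, let $Q'_y\in\mathcal Q(vy)$ be given by closure.

For $|z|\le L-2$, we have $Q(yz)=Q(y)Q'_y(z)$. The weights $w_{v,Q}(yz)$ and $w_{vy,Q'_y}(z)$ arise from the same sequence of nondecreasing updates. The first starts at $w_{v,Q}(y)\le1$ and the second starts at 1, so the first is no larger. Consequently,

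$$
0\le\sum_{1\le|z|<L}Q(z)w_{v,Q}(z)\Delta(vz)\le\sum_yQ(y)D(vy,Q'_y)\le1.
$$

Thus $\Delta(v)\in[0,1]$, completing the backward induction.

*Lower bound.* Put $\Lambda=\sum_{|v|<T}P(v)\Delta(v)$. By Theorem 1 and nonnegativity, a regular round with proposal $Q_n$ satisfies

$$
\sum_{|z|<L}m_n(z)\Delta(v_nz)\le D(v_n,Q_n)\le1.
$$

Lemma 1 gives $\Lambda\le\mathbb EN$.

*Upper bound.* Run PeakVerify with $D(v_n,Q_n)\ge1-\epsilon$ in each round. The first inequality above is then an equality, so Lemma 1 gives $\Lambda\ge(1-\epsilon)\mathbb EN$. Let $\epsilon\to0$, or take $\epsilon=0$ if maximizers exist.

The argument used three facts: the updates are nondecreasing maps of $[0,1]$ into itself, each allowed round obeys $m\le Qw$, and an allowed exact round attains equality. All three hold for $w^\circ$, admissible rounds, and TokenVerify. This proves the second formula. □

## C Proofs for Section 5: peak-ratio phase transition

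**Proof of (4).** Each round emits at most $L$ tokens, so $N\ge\lceil T/L\rceil$.

Fix any decoder. For $|v|<T$, let $a(v)$ be the probability that a round starts at $v$. Let $J(v)$ be the probability that a residual token is drawn directly after $v$. Writing $u\preceq v$ for "$u$ is a prefix of $v$", define

$$
C(v)=\sum_{u\preceq v}a(u)Q(v\mid u),\qquad
c(v)=\sum_{\substack{u\preceq v\\|v|-|u|<L}}a(u)Q(v\mid u),
$$

where $Q(v\mid u)$ is the drafter's probability of extending $u$ to $v$. Then $c\le C$ and $C(vy)=C(v)q_v(y)+a(vy)$. With sums over $|v|<T$,

$$
\sum_va(v)=\mathbb EN,\qquad \sum_vJ(v)\le\mathbb EN,\qquad \sum_vc(v)\le L\,\mathbb EN. \tag{13}
$$

An output token after $v$ is either a residual token or a draft token from a round counted in $c(v)$. Drafts and residuals are fresh, so

$$
P(v)p_v(y)\le c(v)q_v(y)+J(v)r_v(y). \tag{14}
$$

Put $k=K/2$. Consider reachable prefixes with $\delta_v>0$ and $R_v\ge K$; no others contribute to (4). Call such a prefix *poor* if $c(v)<kP(v)$ and *rich* otherwise.

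*Poor prefixes.* Apply (14) at a token of peak ratio. If $R_v=\infty$, it gives $J(v)\ge\delta_vP(v)$. Otherwise it gives

$$
J(v)\ge\delta_v\frac{R_vP(v)-c(v)}{R_v-1}\ge\frac{\delta_vP(v)}2.
$$

By (13),

$$
\sum_{\rm poor}P(v)\delta_v\le2\,\mathbb EN. \tag{15}
$$

*Rich prefixes.* The last inequality of (13) gives

$$
\sum_{\rm rich}P(v)\frac KL\le2\,\mathbb EN. \tag{16}
$$

For the Hellinger term, use

$$
G(x,b)=2\sqrt{kb(x+kb)}-2kb\qquad(x,b\ge0).
$$

It satisfies $G(0,b)=0$ and $0\le\partial_xG\le1$. Define

$$
d(v)=G(C(v),P(v))-\sum_yG\big(C(v)q_v(y),P(v)p_v(y)\big).
$$

If $P(v)=0$, then $d(v)=0$. Otherwise let $\alpha=C(v)/(C(v)+kP(v))$ and $\bar q=\alpha q_v+(1-\alpha)p_v$. Since $\sum_y\sqrt{p_v(y)\bar q(y)}=1-h(p_v,\bar q)/2$, expansion gives

$$
d(v)=\sqrt{kP(v)\big(C(v)+kP(v)\big)}\;h(p_v,\bar q)\ge0.
$$

Coordinatewise, $|p_v-\bar q|=\alpha|p_v-q_v|$ and $\sqrt{p_v}+\sqrt{\bar q}\le2(\sqrt{p_v}+\sqrt{q_v})$. Hence $h(p_v,\bar q)\ge\alpha^2h_v/4$. At a rich prefix, $C(v)\ge kP(v)$ and $\alpha\ge1/2$, so

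$$
d(v)\ge\frac{\sqrt2\,kP(v)h_v}{16}\ge\frac{KP(v)h_v}{23}.
$$

Let $G_t,A_t,d_t$ be the sums of $G(C(v),P(v))$, $a(v)$, and $d(v)$ over $|v|=t$. The slope bound on $G$ gives $G_0\le A_0$ and $G_{t+1}\le G_t-d_t+A_{t+1}$ for $t+1<T$. Nonnegativity of $G$ gives $d_{T-1}\le G_{T-1}$. Summing yields $\sum_td_t\le\sum_tA_t=\mathbb EN$, and therefore

$$
\sum_{\rm rich}P(v)Kh_v\le23\,\mathbb EN. \tag{17}
$$

Adding (15), (16), and (17) proves (4). □

**Lemma 2 (A potential inequality).** *Let $\varphi(u)=2-u$ for $0<u\le1$ and $\varphi(u)=1/u$ for $u\ge1$. For all $u,\xi>0$,*

$$
\varphi(u\xi^2)\le\varphi(u)+u\varphi'(u)(\xi^2-1)+4(\xi-1)^2.
$$

*Proof.* Put $u'=u\xi^2$ and $b=\min\{1,1/u\}$. The tangent to $\varphi$ at $u$ takes the value $2b-b^2u'$ at $u'$. We must show that $E=\varphi(u')-2b+b^2u'$ is at most $4(\xi-1)^2$.

- If $u,u'\le1$, then $E=0$.
- If $u,u'\ge1$, then $E=(1-\xi)^2(1+\xi)^2/u'$, and $u'\ge\max\{1,\xi\}^2$ gives the bound.
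- If $u\le1\le u'$, then $u'\le\xi^2$, so $E=(\sqrt{u'}-1/\sqrt{u'})^2\le(\xi-1/\xi)^2\le4(\xi-1)^2$.
- If $u'<1<u$, then $\xi<1$, and the AM–GM inequality gives
$$
E=2-b(2-\xi^2)-\xi^2/b\le\big(\sqrt{2-\xi^2}-\xi\big)^2.
$$
The bound follows from $\xi\le\sqrt{2-\xi^2}\le2-\xi$. □

**Proof of (5) and (6).** Use the target-side description. Let $X\ge1$ be the reciprocal of the current round's weight, reset to 1 at each round boundary. Put $\psi(x)=K\varphi(x/K)$. Then $\psi\ge0$, $\psi(x)=2K-x$ for $x\le K$, and $|x\psi'(x)|\le K$.

Suppose the next target token is $y$, and abbreviate $p=p(y)$ and $q=q(y)$. Both are positive because $R\le K$. The cutting coin fires with probability $s<1$, given by (11). If it does not fire, (8) gives the new state $X'=Xq/(p(1-s))$. We claim

$$
s\,(1+\psi(1))+(1-s)\psi(X')=\psi(Xq/p). \tag{18}
$$

This is immediate if $s=0$. If $s>0$, then $X<R\le K$ and $p(1-s)\ge q$, so $Xq/p\le X'\le X\le K$. Both sides then equal $2K-Xq/p$.

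Apply Lemma 2 with $u=X/K$ and $\xi^2=q(y)/p(y)$, and average over the target token. With $q_0=\sum_{y:\,p(y)=0}q(y)$,

$$
\sum_{y:\,p(y)>0}p(y)\,\psi\Big(\frac{Xq(y)}{p(y)}\Big)\le\psi(X)-X\psi'(X)q_0+4K(h-q_0)\le\psi(X)+4Kh.
$$

By (18), the rejection probability plus the expected change in potential is thus at most $4Kh$ per token, before any reset caused by full acceptance. Each such reset raises the potential by at most $\psi(1)=2K-1$.

Among the first $T-1$ tokens, let $N_{\rm rej}$ count rejections and $N_{\rm full}$ count completed, fully accepted rounds. Then

$$
N=1+N_{\rm rej}+N_{\rm full},\qquad 1+N_{\rm full}\le\lceil T/L\rceil.
$$

Telescoping the potential gives

$$
\mathbb EN_{\rm rej}\le(2K-1)(1+\mathbb EN_{\rm full})+4K\sum_t\mathbb Eh_t,
$$

which proves (5). For TokenVerify, the cutting coin fires with conditional probability $\delta_t$, so the same decomposition of $N$ proves (6). □

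**Proof of Corollary 2.** (i) If $R<\infty$, combine (4), (5), and (6) with $K=R$, using $\lceil T/L\rceil\le2T/L$. If $R=\infty$, combine (6) with (4) at $K=L$.

(ii) We have $h+1/L\ge\delta^2+1/L\ge2\delta/\sqrt L$. Hence (4) gives

$$
\sum_t\mathbb E\delta_t\le27\max\{1,\sqrt L/(2K)\}\,\mathrm{SDC}^{\rm all}.
$$

Now use (6) and $\lceil T/L\rceil\le\mathrm{SDC}^{\rm all}$.

(iii) Put $\epsilon=1/(4\sqrt L)$ and take

$$
p=\big(\tfrac12,\ \tfrac12-\epsilon^2,\ \epsilon^2\big),\qquad
q=\big(\tfrac12-\epsilon,\ \tfrac12+\epsilon-\epsilon^2/K,\ \epsilon^2/K\big).
$$

Then $R=K$ and $\delta\ge\epsilon$. Also,

$$
h\le\sum_y\frac{(p(y)-q(y))^2}{\max\{p(y),q(y)\}}\le2\epsilon^2+8\epsilon^2+\epsilon^2\le\frac1L.
$$

By (5), $\mathrm{SDC}^{\rm reg}\le8KT/L$. Since $1+\sigma_L=\sum_{t=0}^L(1-\delta)^t\le1/\delta$, we have $\mathrm{SDC}^{\rm adm}\ge T/(4\sqrt L)$. Dividing gives the claim. □

## D Proofs for Section 6: $\Theta(L)$ separation

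**Proof of Theorem 5.** *Per-token rate.* For every $\eta$, the one-token overlap at position $t$ is at most $1-\varepsilon_t=(t+5)/(t+7)$. Both laws are products, so

$$
\sigma_L\le\sum_{t\ge1}\prod_{s=1}^t\frac{s+5}{s+7}=\sum_{t\ge1}\frac{42}{(t+6)(t+7)}=6.
$$

*Block rate.* Unrolling the block weights gives, for binary $z$,

$$
Q(z)w^{\rm b}(z)=\min_{0\le k\le|z|}Q(z_{1:k})\Big(\frac{1-\eta}2\Big)^{|z|-k}. \tag{19}
$$

First let $\eta=0$. For $Y\sim P_0$, put $Z_k=P_0(Y_{1:k})/Q(Y_{1:k})$. By (19),

$$
\beta_L=\sum_{t=1}^L\mathbb E\Big[\frac1{\max_{0\le k\le t}Z_k}\Big].
$$

The process $Z$ is a product of independent positive factors with means $1/(1-4\varepsilon_t^2)>1$. It is therefore a submartingale, and

$$
\mathbb EZ_L=\prod_{n=8}^{L+7}\frac{n^2}{(n-4)(n+4)}\le\frac{8\cdot9\cdot10\cdot11}{4\cdot5\cdot6\cdot7}<10.
$$

Doob's maximal inequality gives $\Pr(\max_{k\le L}Z_k\ge20)\le\mathbb EZ_L/20\le1/2$. Hence $\beta_L\ge L/40$.

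For $\eta\le1/(2L)$, every mass in (19) is at least $(1-\eta)^L\ge1/2$ times its value at $\eta=0$. Thus $\Omega_L\ge\beta_L\ge L/80$ throughout.

*Part (i).* When $\eta=0$, both laws are binary, so Proposition 1 gives $\lambda_L=\beta_L\ge L/40$. A round emits at least as many tokens as it accepts, so $\mu_*\ge L/40$, and Theorem 2 gives the upper bound. The admissible lower bound is $T/(\sigma_L+1)\ge T/7$.

*Part (ii).* When $\eta>0$, token 2 has positive target probability and zero draft probability at every prefix. All peak ratios are infinite, so Proposition 1 gives $\lambda_L=\sigma_L\le6$. Theorem 2 then yields $\mathrm{SDC}^{\rm reg}\ge T/7$. □
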